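\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bk}{{\boldsymbol k}}
\newcommand{\bl}{{\boldsymbol l}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\gat}{{\tilde{\boldsymbol\gamma}}}
\newcommand{\xit}{\tilde{\boldsymbol\xi}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Sample Complexity of Safe Contextual Stochastic Optimization\\ using Kernel Regression}
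\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample guarantees for Nadaraya-Watson decisions assume that the conditional cost varies smoothly with the covariates. When this assumption fails, the decisions can cost more than ignoring the covariates. This paper asks whether a better kernel prevents this, and at what price. We call a rule safe if it never loses to the best context-free decision. With unlimited data and a generic loss, we show that the safe kernels are exactly the resolvent densities of symmetric L\'evy processes. The spherical and Gaussian kernels are therefore unsafe, and so is every bounded kernel when there are $p\ge2$ covariates. Our main result determines, up to logarithmic factors, how many samples the best penalized kernel rule needs to be safe within $\epsilon$ and also $\epsilon$-optimal on Lipschitz problems. The answer is $\epsilon^{-(p+2)}$ for $p\le3$ and $\epsilon^{-(3p+1)/2}$ for $p\ge3$. From four covariates on, every such kernel rule thus needs polynomially more data than a histogram.
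\end{abstract}

\section{Introduction}
A decision maker who observes covariates $\gat=\bg\in\RR^p$ before choosing $\bx\in\cX\subset\RR^d$ would like to solve
\[
\min_{\bx\in\cX}\;\Big\{\EE_\bg[\ell(\bx,\xit)]:=\EE[\ell(\bx,\xit)\mid\gat=\bg]\Big\},
\]
where $\ell$ is a loss and $\xit$ collects the uncertain parameters. Given independent observations $\{(\bxi^i,\bg^i)\}_{i=1}^n$, the Nadaraya-Watson approximation replaces the objective by a kernel-weighted average of the observed losses. Normalizing the weights does not change the minimizer, so this approximation is the case $\tilde\rho=0$ of the policy
\begin{equation}\tag{$\mathcal{NW}$}\label{NW}
\hat\mu(\bg)\in\argmin_{\bx\in\cX}\;\frac1n\sum_{i=1}^n\cK(\bg-\bg^i)\,\ell(\bx,\bxi^i)+\tilde\rho(\bx).
\end{equation}
Here the bandwidth is absorbed into the kernel $\cK$, and $\tilde\rho$ is an optional penalty. Wang, Hanasusanto and Ho~\cite{WHH} show that the spherical kernel $\cK(\bz)=\II(\|\bz\|\le h)$ gives $\epsilon$-optimal decisions from $\tilde O(\epsilon^{-(p+2)})$ samples when the conditional cost is Lipschitz in $\bg$.

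This assumption cannot be verified from data. One would hope that, when it fails, local averaging is at worst as good as ignoring the covariates. The hope is false. Consider the problem
\begin{equation}\label{test}
\cX=[0,1],\qquad \xi\in[-1,1],\qquad \ell(x,\xi)=(1-x\xi)/2,
\end{equation}
with $\tilde\gamma$ uniform on the circle $\RR/\ZZ$ and $\tilde\xi=\cos(2\pi k\tilde\gamma)$, where $k\ge2$ is an integer. For $h=3/(4k)$, the average of $\tilde\xi$ over the window around $\gamma$ is $-\frac{2}{3\pi}\cos(2\pi k\gamma)$. With unlimited data, the spherical kernel then selects the \emph{worst} decision at almost every context. We ask which kernels avoid losing to a context-free decision, and how much data they need.

\subsection{Related Work}
Kernel weights were brought into stochastic optimization by Hannah et al.~\cite{HPB}. Bertsimas and Kallus~\cite{BK} prove consistency, and they evaluate policies by their improvement over the context-free sample-average approximation. Srivastava et al.~\cite{SWHH} give asymptotic bounds for the kernel $e^{-\|\bz\|/h}$. The closest works to ours are the finite-sample analysis in~\cite{WHH} and the recent paper of Hong et al.~\cite{HHL}, who prove a regret lower bound of order $n^{-4/(p+4)}$ for nonnegative weights on smooth problems. These results do not control the harm done on nonsmooth problems. Neither does the universal consistency of kernel classifiers~\cite{DGL}, which is not uniform in the distribution. Rules that partition the covariate space do have guarantees without smoothness; see Hazan and Megiddo~\cite{HM} for regret against Lipschitz policies.

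Singular kernels are known to be compatible with consistency and with optimal regression rates~\cite{DGK,BRT}. In our problem they turn out to be necessary. Our population-level argument adapts two classical ideas: Kato's inequality and its integrated form~\cite{Kato,BS}, and the characterization of potential kernels by maximum principles~\cite{Hunt,BF}. The resulting densities are also known as geometrically infinitely divisible laws~\cite{KMM}. We are not aware of an earlier use of these ideas for contextual decisions, or of an earlier counterpart of our finite-sample bounds.

\subsection{Contribution}
\begin{enumerate}
\item We determine the sample complexity of being both safe and accurate with a rule of the form~\eqref{NW}. Its exponent is $\max\{p+2,(3p+1)/2\}$. The lower bound covers every even nonnegative kernel, including singular kernels and kernels whose shape depends on $n$, and every penalty.
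\item We construct a kernel and a randomized penalty that attain this bound for generic, possibly nonconvex losses. The rule obeys an oracle inequality that needs no smoothness in the covariates. For $p\le3$, it has the same sample exponent as the smooth-case bound of~\cite{WHH}.
\item We characterize the kernels that are exactly safe with unlimited data.
\end{enumerate}

\noindent\textbf{Notation and terminology} We write $\TT^p=\RR^p/\ZZ^p$ for the torus and $\|\cdot\|$ for the Euclidean norm or the induced distance to the origin on $\TT^p$. We put $\theta_\bk=2\pi\bk^\top\bg$ and denote the Fourier transform of an even integrable kernel by $\kappa(\bk)=\int\cK(\bg)\cos\theta_\bk\,d\bg$. Thus $\cK*\cos\theta_\bk=\kappa(\bk)\cos\theta_\bk$. The letters $c,C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/\epsilon)$. Tildes mark random objects, except for the data and for auxiliary variables in proofs.

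\section{Finite Sample Complexity of Safe Kernel Rules}
The finite-sample results are stated on the torus, which removes boundary effects. We fix $p,d\ge1$ and $D,L_x,\bar f\ge1$, and we assume the following.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} The set $\cX\subset\RR^d$ is compact and has diameter at most $D$.
\item\label{A2} The covariates have a density $f\le\bar f$ on $\TT^p$.
\item\label{A3} The loss has values in $[0,1]$ and is $L_x$-Lipschitz in $\bx$.
\end{enumerate}
None of these conditions involves continuity in $\bg$. We call a distribution \emph{regular} if, in addition, $\bg\mapsto\EE_\bg[\ell(\bx,\xit)]$ is $1$-Lipschitz on $\TT^p$ for every $\bx$.

A \emph{kernel rule} is a policy~\eqref{NW} with an even measurable kernel $\cK:\TT^p\to[0,\infty)$ and a proper lower semicontinuous penalty $\tilde\rho:\cX\to\RR\cup\{+\infty\}$. The penalty may be random, independently of the data and of the new observation. Ties are broken lexicographically. Both $\cK$ and the law of $\tilde\rho$ may depend on $n$, $\epsilon$, $\cX$ and $\ell$.

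The cost of a policy $\mu$, the best context-free cost, and the optimal cost are
\[
J(\mu)=\EE[\ell(\mu(\gat),\xit)],\qquad J^0=\min_{\bx\in\cX}\EE[\ell(\bx,\xit)],\qquad J^\star=\min_\mu J(\mu).
\]
A rule is \emph{$\epsilon$-safe} if $\EE J(\hat\mu)\le J^0+\epsilon$ for every distribution satisfying~\ref{A2}. It is \emph{$\epsilon$-accurate} if $\EE J(\hat\mu)\le J^\star+\epsilon$ for every regular distribution. The expectations are over the data and the penalty. Our main result gives the price of having both properties.

\begin{theorem}\label{main}
Let $n^\star(\epsilon)$ be the least $n$ such that every pair $(\cX,\ell)$ satisfying \ref{A1} and \ref{A3} admits an $\epsilon$-safe and $\epsilon$-accurate kernel rule based on $n$ samples. As $\epsilon\to0$,
\[
n^\star(\epsilon)=\tilde\Theta\Big(\epsilon^{-\max\{p+2,\;(3p+1)/2\}}\Big).
\]
The same holds if the two properties are replaced by the single requirement that $\EE J(\hat\mu)\le J(\mu)+\epsilon$ for every $1$-Lipschitz policy $\mu$ and every distribution satisfying \ref{A2}.
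\end{theorem}

We first record what the theorem says about the choice between kernels and partitions.

\begin{corollary}\label{hist}
A histogram rule is $\epsilon$-safe and $\epsilon$-accurate with $\tilde O(\epsilon^{-(p+2)})$ samples. Kernel rules can match this bound for all $(\cX,\ell)$ if and only if $p\le3$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{hist}]
Divide $\TT^p$ into $N\lesssim\epsilon^{-p}$ cubes of diameter at most $\epsilon/6$. In each cube, minimize the sum of the observed losses over an $\epsilon/(3L_x)$-net of $\cX$ with $M$ points, where $\log(3M)\lesssim\log(1/\epsilon)$. Apply Bernstein's maximal inequality in each cube and sum by Cauchy-Schwarz. The expected cost then exceeds that of the best cubewise constant policy by at most
\[
\epsilon/3+C\sqrt{N\log(3M)/n}+CN\log(3M)/n.
\]
That policy costs at most $J^0$, and at most $J^\star+\epsilon/3$ if the distribution is regular. This proves the first claim. The second follows from Theorem~\ref{main}.
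\end{proof}

Three propositions lead to Theorem~\ref{main}. The first treats unlimited data and explains where the other two come from. In it, $\gat$ has a bounded density $f$ on $\RR^p$. Put
\begin{equation}\label{Fu}
F(\bx,\bg)=f(\bg)\,\EE_\bg[\ell(\bx,\xit)],\qquad u(\bx,\cdot)=\cK*F(\bx,\cdot).
\end{equation}
Then $u$ is the limit of the unpenalized objective in~\eqref{NW} as $n\to\infty$. Let $\mu_\cK(\bg)$ be any measurable choice of a minimizer of $u(\cdot,\bg)$.

\begin{proposition}[Exactly Safe Kernels]\label{pop}
For an even probability density $\cK$ on $\RR^p$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $J(\mu_\cK)\le J^0$ for every such distribution and every $(\cX,\ell)$ satisfying \ref{A1} and \ref{A3}.
\item For the same problems, $J(\mu_\cK)\le\EE[\ell(\mu(\gat+\tilde\bz),\xit)]$ for every policy $\mu$, where $\tilde\bz\sim\cK$ is independent of $(\xit,\gat)$.
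\item $\kappa=1/(1+\psi)$, where $e^{-t\psi}$ is a characteristic function for every $t>0$. That is, $\cK$ is the density of a symmetric L\'evy process at an independent exponential time.
\end{enumerate}
\end{proposition}

We use Schoenberg's theorem~\cite[\S7]{BF}. Let $\psi$ be real, even and continuous, with $\psi(\boldsymbol0)=0$. Then $e^{-t\psi}$ is a characteristic function for all $t>0$ if and only if $\sum_{i,j}c_ic_j\psi(\bk_i-\bk_j)\le0$ for all finite families of points $\bk_i$ and reals $c_i$ with $\sum_ic_i=0$. In that case $0\le\psi(\bk)\le C(1+\|\bk\|^2)$.

\begin{proof}[Proof of Proposition~\ref{pop}]
Assume (iii). The function $1/(1+t\psi)=\int_0^\infty e^{-s}e^{-st\psi}ds$ is the transform of a probability measure $B_t$, and $B_t\to\delta_{\boldsymbol0}$ weakly as $t\to0$. Comparing transforms gives
\[
B_t*u-u=t\,B_t*(u-F).
\]
By continuity in $\bx$, this holds for all $\bx$ at almost every $\bg$. Let $v=\min_{\bx}u(\bx,\cdot)$. At $(\mu_\cK(\bg),\bg)$, the left side is at least $(B_t*v-v)(\bg)$, whose integral is zero. Hence $\int[B_t*(u-F)](\mu_\cK(\bg),\bg)\,d\bg\ge0$. Translations are continuous in $L^1(\RR^p;C(\cX))$, so we may let $t\to0$. For every policy $\mu$, this gives
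\[
J(\mu_\cK)=\int F(\mu_\cK(\bg),\bg)\,d\bg\le\int v\le\int u(\mu(\bg),\bg)\,d\bg=\EE[\ell(\mu(\gat+\tilde\bz),\xit)].
\]
This proves (ii). Constant policies show that (ii) implies (i).

Now assume (i). We claim that no real trigonometric polynomial $g$ and $\tau>0$ satisfy
\begin{equation}\label{mp}
(\cK*g)(\boldsymbol0)>0\qquad\text{and}\qquad g\le-\tau\ \text{ on }\{\cK*g\ge-\tau\}.
\end{equation}
Otherwise, rescale so that $|g|\le1$, and consider~\eqref{test} with $\gat$ uniform on $\Omega=[-L,L]^p$ and $\tilde\xi=g(\gat)$. The policy $\mu_\cK$ equals $1$ where $\cK*(g\II_\Omega)>0$ and $0$ where $\cK*(g\II_\Omega)<0$. As $L\to\infty$, the average of $|\cK*(g\II_\Omega)-\cK*g|$ over $\Omega$ tends to zero. By almost periodicity, the set where $\cK*g$ exceeds half of its value at the origin fills a fraction of $\Omega$ that is bounded away from zero. Thus $\EE[g(\gat)\mu_\cK(\gat)]<0$ for large $L$. This means $J(\mu_\cK)>1/2\ge J^0$, which contradicts (i).

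If $\kappa$ has a zero, let $2\bk$ be one of least norm, so that $\kappa(\bk)>0$. Take $g=\cos\theta_\bk-2\cos\theta_{2\bk}-\kappa(\bk)+\tau$. Then $\cK*g=\tau-\kappa(\bk)(1-\cos\theta_\bk)$, and \eqref{mp} holds for small $\tau$. Hence $\kappa>0$ everywhere, and we can define $\psi=1/\kappa-1$.

Suppose that $\sum_ic_i=0$ and $\sum_{i,j}c_ic_j\psi_{ij}>0$, where $\psi_{ij}=\psi(\bk_i-\bk_j)$. Choose $\delta>0$ with $\sum_{i,j}(c_ic_j-\delta)\psi_{ij}>0$. With $\theta_{ij}=\theta_{\bk_i-\bk_j}$, set
\[
P=\sum_{i,j}c_ic_j\cos\theta_{ij}+\delta\sum_{i,j}(1-\cos\theta_{ij}),\qquad
g=\tau-P-\sum_{i,j}(c_ic_j-\delta)\psi_{ij}\cos\theta_{ij}.
\]
Then $\cK*g=\tau-P$ and $P(\boldsymbol0)=0$. The first sum in $P$ is a squared modulus, so every $\cos\theta_{ij}$ is within $2\tau/\delta$ of $1$ on $\{P\le2\tau\}$. Again \eqref{mp} holds for small $\tau$, which is impossible. Schoenberg's theorem now gives (iii).
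\end{proof}

A safe kernel must therefore satisfy $\kappa(\bk)\ge c/(1+\|\bk\|^2)$. This excludes the spherical and Gaussian kernels at every bandwidth. For $p\ge2$ it excludes all bounded kernels, since a bounded density with a nonnegative transform has an integrable transform. Brownian motion yields the safe kernels $e^{-|z|/h}$ for $p=1$ and $e^{-\|\bz\|/h}/\|\bz\|$ for $p=3$, up to normalization. In particular, the exponential kernel of~\cite{SWHH} is safe exactly when there is one covariate.

With finite data the singularity creates variance. We therefore smooth it at a second scale $r\ll h$ and use a soft minimum to compensate.

\begin{proposition}[Finite-Sample Oracle Inequality]\label{upper}
There are constants $\eta_0,C_0,C$, depending only on $p$ and $\bar f$, with the following property. Let $\cX_0\subset\cX$ have $M$ points, let $0<h\le1$ and $0<\eta\le\eta_0$, and put $r=h\sqrt\eta$, $\lambda=C_0\eta$ and $\nu=p+2$. Define $\cK$ by
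\[
\kappa(\bk)=\frac{\eta}{(1+\|2\pi r\bk\|^2)^{2\nu}-1+\eta},\qquad\bk\in\ZZ^p.
\]
Let the values $-\tilde\rho(\bx)/\lambda$ be independent standard Gumbel variables on $\cX_0$, and let $\tilde\rho=+\infty$ elsewhere. Then $\cK$ is a probability density, and $\tilde\bz\sim\cK$ satisfies $\EE\|\tilde\bz\|\le Ch$. If
\begin{equation}\label{ncond}
n\ge h^{-p}\,\eta^{-\max\{2,(p+1)/2\}}\log(1/\eta)\log(3M),
\end{equation}
then, under \ref{A2} and \ref{A3}, every policy $\mu$ with values in $\cX_0$ satisfies
\[
\EE J(\hat\mu)\le\EE[\ell(\mu(\gat+\tilde\bz),\xit)]+C\lambda\log(3M).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{upper}]
We take $\eta_0\le1/3$ and $C_0\ge1$. The implied constants below do not depend on $C_0$, which is fixed at the end. Functions on $\cX_0$ are viewed as vectors in $\RR^M$. With $F$ and $u$ as in~\eqref{Fu}, the unpenalized objective at $\bg$ is $u(\bg)+N_\bg$, where
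\[
N_\bg=\sum_{i=1}^nY_i(\bg),\qquad Y_i(\bg)=\tfrac1n\big(\cK(\bg-\bg^i)\ell(\cdot,\bxi^i)-u(\bg)\big).
\]
Let $\Psi(a)=-\lambda\log\sum_{\bx}e^{-a_{\bx}/\lambda}$ and $\phi=\nabla\Psi$. By the Gumbel-max identity, the law of $\hat\mu(\bg)$ given the data is $\phi(u(\bg)+N_\bg)$. Let $\bar\mu(\bg)$ be the expectation of this probability vector, so that $\EE J(\hat\mu)=\int\langle F,\bar\mu\rangle$.

\smallskip\noindent\emph{Step 1: Kernel estimates.}
Let $H_t$ be the periodic heat kernel, with transform $e^{-t\|2\pi\bk\|^2}$. Let $G$ have transform $(1+\|2\pi r\bk\|^2)^{-\nu}$, and let $B=G*G$. These are Gamma mixtures of the $H_{r^2s}$, so they are even probability densities with second moments $O(r^2)$. Summing a geometric series gives
\[
\cK=\eta\sum_{j\ge1}(1-\eta)^{j-1}B^{*j}=\int_0^\infty\varrho(s)H_{r^2s}\,ds,\qquad
\varrho(s)=\eta e^{-s}\sum_{j\ge1}\frac{(1-\eta)^{j-1}s^{2\nu j-1}}{(2\nu j-1)!}.
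\]
Hence $\cK$ is a probability density with second moment $O(r^2/\eta)=O(h^2)$. Comparison with the exponential series, using $(1-\eta)^{1/(2\nu)}\le1-\eta/(2\nu)$, shows that $\varrho(s)\lesssim\eta\min\{1,s\}^{2\nu-1}e^{-\eta s/(2\nu)}$. Define
\[
K_j=\eta\int_0^\infty\min\{1,s\}^p(1+s)^{-j/2}e^{-\eta s/(2\nu)}H_{2r^2s}\,ds,\qquad j=0,1.
\]
Since $|\partial^\alpha H_t|\lesssim t^{-|\alpha|/2}H_{2t}$, we have $\cK\lesssim K_0$ and $r^{|\alpha|}|\partial^\alpha\cK|\lesssim K_1\le K_0$ for $1\le|\alpha|\le2\nu+1$.

Next, $\int H_tH_{t'}=H_{t+t'}(\boldsymbol0)$, and $H_{2r^2s}\lesssim1+(r^2s)^{-p/2}\lesssim r^{-p}s^{-p/2}(1+\eta s)^{p/2}$. With $I_a=\int_0^\infty(1+s)^{a-p/2}e^{-c\eta s}ds$, these facts give
\[
\|K_0\|_\infty\lesssim\eta r^{-p}I_0,\qquad\int K_0K_1\lesssim\eta^2r^{-p}I_{1/2},\qquad\int K_0^2\lesssim\eta^2r^{-p}I_1 .
\]
Each of $I_0$, $I_{1/2}$ and $\sqrt\eta\,I_1$ is $O(I)$, where $I=\eta^{-(3-p)_+/2}\log(1/\eta)$. Put $L=\log(3M)\ge1$. Condition~\eqref{ncond} reads $nr^p\ge\eta^{-1/2}IL$, so
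\begin{equation}\label{kest}
\|K_0\|_\infty\lesssim n\lambda/L,\qquad\int K_0^2\lesssim n\lambda^2/L,\qquad\int K_0K_1\lesssim n\lambda^2\sqrt\eta .
\end{equation}

A sum of independent centered variables, each bounded by $b$ and with total variance $v$, has moment generating function at most $\exp(t^2ve^{|t|b})$. Apply this to each coordinate of $N_\bg$ with $t=\pm2L/\lambda$. By~\eqref{kest}, $\EE e^{2L\|N_\bg\|_\infty/\lambda}\le2Me^{CL}$. Jensen's inequality then gives
\begin{equation}\label{mgf}
\EE e^{2\|N_\bg\|_\infty/\lambda}\lesssim1 .
\end{equation}
The same bound holds for the sum of any fixed subset of the $Y_i(\bg)$.

\smallskip\noindent\emph{Step 2: The law of the noise changes slowly.}
Let $\Phi:\RR^M\to\RR$ be smooth. Suppose that, for $2\le j\le6\nu+3$, the multilinear form $\nabla^j\Phi(y)$ has norm at most $\Lambda\lambda^{-j}e^{2\|y\|_\infty/\lambda}$ with respect to $\|\cdot\|_\infty$. We claim that
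\begin{equation}\label{slow}
r^{|\alpha|}\,\big|\partial_\bg^\alpha\,\EE\Phi(N_\bg)\big|\lesssim\Lambda\sqrt\eta,\qquad1\le|\alpha|\le2\nu+1.
\end{equation}
Give each $Y_i$ its own argument. By the chain rule, $\partial^\alpha_\bg$ is a sum over the ways of assigning the $|\alpha|$ differentiations to the indices $i$. There are $O(n^k)$ assignments that use exactly $k$ indices.

Fix one assignment. For each used index $i$ in turn, expand in $Y_i$ by Taylor's formula. The constant term is killed by the differentiation, and the linear term has mean zero by independence. Only the remainder $\int_0^1(1-t)\nabla^2\Phi(\cdot+tY_i)[Y_i,Y_i]\,dt$ contributes. After differentiation, every resulting term contains at least two factors $\partial^\beta Y_i$ for each used index, and at least one of them has $\beta\ne0$.

Put $y_{i,\beta}=r^{|\beta|}\|\partial^\beta Y_i\|_\infty/\lambda$. By~\eqref{kest}, $y_{i,\beta}\lesssim1$. For $\beta\ne0$ we also have
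\[
\EE[y_{i,\beta}\,y_{i,\beta'}]\lesssim\frac{\int K_0K_1+\int K_0\int K_1}{n^2\lambda^2}\lesssim\frac{\sqrt\eta}{n}.
\]
Here $\int K_0\int K_1\le\int K_0K_1$ because both functions have nonnegative Fourier coefficients. The used indices change the exponential factor by at most a constant factor. The unused indices are independent of them and are controlled by~\eqref{mgf}. The assignment thus contributes $O(\Lambda(\sqrt\eta/n)^k)$, and summing proves~\eqref{slow}.

\smallskip\noindent\emph{Step 3: Derivatives of the averaged soft minimum.}
Let $s_a(b)$ be the standard deviation of $b\in\RR^M$ under the probability vector $\phi(a)$. For $j\ge2$, the form $\nabla^j\Psi(a)$ is $\pm\lambda^{1-j}$ times the joint cumulant under $\phi(a)$. In particular, $\nabla^2\Psi(a)[b,b]=-s_a(b)^2/\lambda$. Expanding cumulants in central moments gives
\[
|\nabla^j\Psi(a)[b_1,\dots,b_j]|\le C_j\lambda^{1-j}s_a(b_1)s_a(b_2)\prod_{i\ge3}\|b_i\|_\infty .
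\]
The entries of $\phi(a+y)$ and $\phi(a)$ are within a factor $e^{2\|y\|_\infty/\lambda}$ of each other, and hence so are $s_{a+y}^2$ and $s_a^2$.

Define $V(\bg,a)=\EE\Psi(a+N_\bg)$ and $W=(1-r^2\Delta_\bg)^\nu V$, so that $V(\cdot,a)=G*W(\cdot,a)$. From now on, $\nabla$ acts on $a$. Apply~\eqref{slow} to the first three directional derivatives of $\Psi(a+\cdot)$, and use~\eqref{mgf} for the terms with no $\bg$-derivative. Since $\sqrt\eta/r=1/h$, we obtain, for small $\eta_0$,
\begin{align}
\nabla^2W[b,b]&\le-c\,s_a(b)^2/\lambda, & \|\partial_\bg\nabla W[b]\|&\lesssim s_a(b)/h,\label{W1}\\
|\nabla^3W[b,b,b']|&\lesssim s_a(b)^2\|b'\|_\infty/\lambda^2, & \|\partial_\bg\nabla^2W[b,b']\|&\lesssim s_a(b)\|b'\|_\infty/(h\lambda).\label{W2}
\end{align}
For the first inequality, note that $\nabla^2V[b,b]\le-\lambda^{-1}s_a(b)^2\,\EE e^{-2\|N_\bg\|_\infty/\lambda}$, and that this expectation is bounded below by~\eqref{mgf} and Jensen's inequality. The contribution of $W-V$ is only $O(\sqrt\eta\,s_a(b)^2/\lambda)$.

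\smallskip\noindent\emph{Step 4: An approximate Kato inequality.}
Let $g=F-u$, so that $\|g(\bg)\|_\infty\le\bar f$. We show that $\int\langle g,\bar\mu\rangle\le C\lambda$. Put $w=G*(\eta F+(1-\eta)u)$. Since $\cK=\eta B+(1-\eta)B*\cK$,
\[
u=G*w,\qquad\eta\,G*g=w-B*w .
\]
We abbreviate $w=w(\bg)$, $w'=w(\bg')$, and likewise for other functions. Define
\[
\cD(a,a')=\langle a-a',\phi(a')-\phi(a)\rangle=\frac1\lambda\int_0^1s_{a+t(a'-a)}(a-a')^2\,dt,\qquad
\mathcal E=\iint B(\bg-\bg')\,\cD(w,w').
\]
If $A,A'$ are independent copies of a bounded random vector, then $\EE\cD(\EE A,A)=\frac12\EE\cD(A,A')$. Applying this to $A=w'$ with $\bg'\sim G(\bg-\cdot)$ and integrating over $\bg$ yields
\begin{equation}\label{half}
\iint G(\bg-\bg')\,\cD(u,w')=\mathcal E/2 .
\end{equation}

Let $q(\bg)=\nabla W(\bg,w(\bg))$. Integrate~\eqref{W1} along a shortest segment from $(\bg',w')$ to $(\bg,w)$. This gives
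\[
\langle w-w',q-q'\rangle\le-c\,\cD(w,w')+C\frac{\|\bg-\bg'\|}{h}\sqrt{\lambda\cD(w,w')}\le-\frac c2\cD(w,w')+C\lambda\frac{\|\bg-\bg'\|^2}{h^2}.
\]
As $r^2/h^2=\eta$, it follows that
\begin{equation}\label{T1}
\int\langle g,G*q\rangle=\frac1{2\eta}\iint B(\bg-\bg')\langle w-w',q-q'\rangle\le-\frac{c\,\mathcal E}{4\eta}+C\lambda .
\end{equation}
On the other hand, $\bar\mu(\bg)=\nabla V(\bg,u(\bg))$, so
\[
\int\langle g,\bar\mu-G*q\rangle=\iint G(\bg-\bg')\,\big\langle g,\nabla W(\bg',u)-\nabla W(\bg',w')\big\rangle .
\]
By~\eqref{W2}, replacing $W(\bg',\cdot)$ by $W(\bg,\cdot)$ changes the inner product by at most
\[
C\frac{\|\bg-\bg'\|}{h}\sqrt{\cD(u,w')/\lambda}\lesssim\frac{\|\bg-\bg'\|^2}{h^2}+\frac{\cD(u,w')}{\lambda}.
\]
After this replacement, expand $\nabla W(\bg,w')$ around $u$. The linear term integrates to zero in $\bg'$ because $u=G*w$. The remainder contributes $O(\cD(u,w')/\lambda)$ by~\eqref{W2}. With~\eqref{half}, we conclude that
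\begin{equation}\label{T2}
\int\langle g,\bar\mu-G*q\rangle\le C\eta+C\mathcal E/\lambda .
\end{equation}
Choose $C_0=\lambda/\eta$ so large that the negative term in~\eqref{T1} absorbs the last term in~\eqref{T2}. Then $\int\langle g,\bar\mu\rangle\le C\lambda$.

Finally, $\langle a,\phi(a)\rangle\le\min_{\bx}a_{\bx}+\lambda\log M$ for all $a$, and $\EE\|N_\bg\|_\infty\lesssim\lambda$ by~\eqref{mgf}. Therefore
\[
\EE J(\hat\mu)\le\int\langle u,\bar\mu\rangle+C\lambda\le\int\min_{\bx\in\cX_0}u(\bx,\bg)\,d\bg+C\lambda\log(3M).
\]
The last integral is at most $\int u(\mu(\bg),\bg)\,d\bg=\EE[\ell(\mu(\gat+\tilde\bz),\xit)]$.
\end{proof}

The last proposition shows that no kernel does better. Accuracy forces the kernel to concentrate at scale $\epsilon$. Safety then forces it to keep mass of order $\epsilon$ at the much smaller scale $\epsilon^{3/2}$. If too few observations fall in such a neighborhood, the rule reacts to the local noise level, and this reaction can be turned against it.

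\begin{proposition}[Lower Bound for All Kernels]\label{lower}
Let $\epsilon$ be sufficiently small and put $\sigma=\epsilon\log(1/\epsilon)$. Suppose that a kernel rule for problem~\eqref{test} meets either version of the requirements in Theorem~\ref{main} whenever $\gat$ is uniform on $\TT^p$. Then
\[
n\ge c\,\sigma^{-\max\{p+2,\;(3p+1)/2\}},
\]
where $c>0$ depends only on $p$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{lower}]
Let $g(\bg)=\EE_\bg[\tilde\xi]$ and $\hat u(\bg)=\frac1n\sum_i\cK(\bg-\bg^i)\xi^i$. The rule minimizes $-x\hat u(\bg)/2+\tilde\rho(x)$, so its decision is nondecreasing in $\hat u(\bg)$. The mean decision is thus $\bar\mu(\bg)=\EE\varphi(\hat u(\bg))$ for a nondecreasing function $\varphi:\RR\to[0,1]$ that does not depend on the distribution. Both versions of the requirements imply safety, which says that
\begin{equation}\label{safe}
\int g\bar\mu\ge\Big(\int g\Big)_+-2\epsilon .
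\end{equation}
Throughout, $e,e_1,\dots,e_n$ denote independent uniform signs.

\smallskip\noindent\emph{Step 1: Safety forces small noise.}
Let $w_i=\cK(\bg^i)/n$, $A=\sum_iw_i$ and $S=\sum_ie_iw_i$. For $0<t\le1$, apply~\eqref{safe} to $\tilde\xi=(t-e)/2$ and to $\tilde\xi=(e-t)/2$. Adding the results gives
\[
\EE\Big[1-\varphi\big(\tfrac{tA-S}2\big)+\varphi\big(\tfrac{S-tA}2\big)\Big]\le8\epsilon/t .
\]
The integrand is nonnegative, and it is at least $1$ when $S\ge tA$. By symmetry,
\begin{equation}\label{ratio}
\PP(|S|\ge tA)\le16\epsilon/t .
\end{equation}
In particular $\PP(A=0)\le16\epsilon$, so $n\PP(w_1>0)\ge1/2$. We can therefore rescale $\cK$ and the argument of $\varphi$ so that $n\EE\min\{w_1,100\}=1$. Then $\PP(A\ge100)\le1/100$, and~\eqref{ratio} gives $\PP(|S|\ge C_1\epsilon)\le1/20$ for an absolute constant $C_1$.

We use the following consequence of symmetry. If $S'$ is a subsum of $S$ whose indices are determined by the weights, then $|S|\ge|S'|$ with probability at least $1/2$, given the weights and the signs in $S'$. It implies $\PP(\max_iw_i\ge C_1\epsilon)\le1/10$. For $C_1\epsilon\le y\le100$, the $n$ events
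\[
\Big\{w_i>y,\quad\max_{j\ne i}w_j<C_1\epsilon,\quad\sum_{j\ne i}w_j\le100\Big\}
\]
are disjoint, and each has probability at least $0.89\,\PP(w_1>y)$. On the $i$th event, $|S|\ge w_i\ge yA/200$ with conditional probability at least $1/2$. So~\eqref{ratio} yields
\begin{equation}\label{tail}
n\PP(w_1>y)\lesssim\epsilon/y,\qquad C_1\epsilon\le y\le100.
\end{equation}

Replace $\cK$ by $\min\{\cK,100n\}$. By~\eqref{tail}, this changes $\bar\mu$ by $O(\epsilon)$. All requirements, including~\eqref{safe}, continue to hold with $C\epsilon$ in place of $\epsilon$, and now $\int\cK=1$. Split $\cK=\cK'+\cK''$ with $\cK'=\cK\,\II(\cK\le C_1n\epsilon)$. We claim that
\begin{equation}\label{split}
\int\cK''\lesssim\sigma,\qquad\int(\cK')^2\lesssim n\epsilon^2 .
\end{equation}
The first bound follows by integrating~\eqref{tail}. For the second, let $S'$ be the part of $S$ due to $\cK'$, and let $v=\EE S'^2=\frac1n\int(\cK')^2$. Then $\PP(|S'|\ge C_1\epsilon)\le1/10$ and $\EE S'^4\le3v^2+(C_1\epsilon)^2v$. If $v\ge4(C_1\epsilon)^2$, the Paley-Zygmund inequality would give $\PP(S'^2\ge v/4)\ge9/52>1/10$, which is impossible.

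Let $u=\cK*g$. By~\eqref{split}, $\EE|\hat u(\bg)-u(\bg)|\lesssim\sigma$ for every conditional law of $\tilde\xi$. Next apply~\eqref{safe} to the constants $\tilde\xi=\pm t$, and use $\PP(A\le2)\ge1/2$. This gives the first of the bounds
\begin{equation}\label{thr}
|\varphi(y)-\II(y>0)|\lesssim\frac{\epsilon}{\min\{|y|,1\}},\qquad
|\bar\mu(\bg)-\II(u(\bg)>0)|\lesssim\frac{\sigma}{|u(\bg)|}.
\end{equation}
The second follows from the first by Markov's inequality for $|\hat u-u|$.

\smallskip\noindent\emph{Step 2: Low frequencies.}
If $\kappa(\bk)<0$, take $g=\cos\theta_\bk$. Then~\eqref{thr} gives $\int g\bar\mu\le-1/\pi+C\sigma/|\kappa(\bk)|$. Together with~\eqref{safe}, this shows that
\begin{equation}\label{pos}
\kappa(\bk)\ge-C_2\sigma\qquad\text{for all }\bk\in\ZZ^p.
\end{equation}
Now suppose that $\kappa(\bk)<1/4$, and put $g_0=\cos\theta_\bk-1/2$. By~\eqref{pos}, $\cK*g_0\le-1/4$. Hence~\eqref{thr} gives $\int g\bar\mu\le C\sigma$ whenever $g$ is a positive multiple of $g_0$ with $|g|\le1$.

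If the rule is accurate, take the $1$-Lipschitz function $g=g_0/(2\pi\|\bk\|)$ and compare with the optimal policy. If the rule competes with Lipschitz policies, take $g=g_0/2$ and compare with $\mu=(g_0)_+/(2\pi\|\bk\|)$. In both cases $\int g\bar\mu\ge c/\|\bk\|-C\epsilon$, so $\|\bk\|\gtrsim1/\sigma$. Thus there is an integer $R_0\gtrsim1/\sigma$ such that
\begin{equation}\label{low}
\kappa(\bk)\ge1/4\qquad\text{for }\|\bk\|_\infty\le R_0 .
\end{equation}
By~\eqref{split}, the corresponding Fourier coefficients of $\cK'$ are at least $1/8$. Parseval's identity gives $\sigma^{-p}\lesssim n\epsilon^2$, and so $n\gtrsim\sigma^{-(p+2)}$.

\smallskip\noindent\emph{Step 3: The transform decays at most quadratically.}
We claim that, if $a/\sigma$ exceeds a large constant, then
\begin{equation}\label{dbl}
\kappa(\bk)\ge a\ \text{ and }\ \kappa(\bl)\ge a\quad\Longrightarrow\quad\kappa(\bk+\bl)\ge\frac a4\Big(1-C_3(\sigma/a)^{1/5}\Big).
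\end{equation}
Note that $a\le1$. Suppose that $\kappa(\bk+\bl)\le\frac a4(1-2\delta)$ for some $\delta\in(0,1/2]$. It suffices to show that $\delta^5\lesssim\sigma/a$. By~\eqref{pos}, the number $s=4(1+\delta)\kappa(\bk+\bl)/a$ lies in $[-2,1-\delta]$. Put
\[
Q=4-2\cos\theta_\bk-2\cos\theta_\bl,\qquad P=Q-s(1-\cos\theta_{\bk+\bl}),\qquad\tau=\delta^2/8 .
\]
Since $1-\cos\theta_{\bk+\bl}\le Q$, we have $\delta Q\le P\le3Q$. Define $g$ by
\[
20g=a(\tau+s-4)+\frac{2a}{\kappa(\bk)}\cos\theta_\bk+\frac{2a}{\kappa(\bl)}\cos\theta_\bl-4(1+\delta)\cos\theta_{\bk+\bl}.
\]
Then $|g|\le1$, $20u=a(\tau-P)$ and $20g\le-4\delta+6Q$. On $\{P\le2\tau\}$ we have $Q\le\delta/4$, so $g\le-\delta/8$ there.

The set $\{P\le\tau/2\}$ has measure at least $c\tau$. To see this, divide $\TT^2$ into $O(1/\tau)$ squares of side at most $c\sqrt\tau$. The preimage of one square under $\bg\mapsto(\bk^\top\bg,\bl^\top\bg)$ has measure $\gtrsim\tau$, and a translate of this preimage lies in $\{Q\le\tau/6\}$.

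Apply~\eqref{thr} on $\{P\le\tau/2\}$ and on $\{P>2\tau\}$, and use $g\bar\mu\le0$ on the remaining set. With~\eqref{safe}, this gives
\[
-C\epsilon\le\int g\bar\mu\le-c\,\delta\tau+\frac{C\sigma}{a\tau}.
\]
Hence $\delta^5\lesssim\sigma/a$, which proves~\eqref{dbl}.

Fix a large constant $\Lambda$. Starting from $a_0=1/4$, set $a_{i+1}=\frac{a_i}4(1-C_3(\sigma/a_i)^{1/5})$, and stop at the first index $j$ with $a_j<8\Lambda\sigma$. For $i<j$ we have $a_i\ge4^{j-1-i}\cdot8\Lambda\sigma$, so $\sum_{i<j}C_3(\sigma/a_i)^{1/5}\le1/2$. It follows that $a_j\ge4^{-j}/8$ and $a_j\ge\Lambda\sigma$. An integer vector of sup-norm at most $2^{i+1}R_0$ is a sum of two integer vectors of sup-norm at most $2^iR_0$. Induction from~\eqref{low} therefore gives
\[
\kappa(\bk)\ge\Lambda\sigma\quad\text{for }\|\bk\|_\infty\le R,\qquad\text{where }R=2^jR_0\gtrsim\Lambda^{-1/2}\sigma^{-3/2}.
\]

Let $r=1/R$ and $T(\bz)=\prod_{i=1}^p(1-|z_i|/r)_+$ on $[-\frac12,\frac12]^p$. The Fourier coefficients of $T$ are nonnegative and sum to $1$. Those with $\|\bk\|_\infty\le R/2$ sum to at least $(2/\pi)^{2p}$. By~\eqref{pos}, the mass $m=\int\cK T\le1$ is at least $((2/\pi)^{2p}\Lambda-C_2)\sigma$. In view of~\eqref{split}, we can fix $\Lambda$ so that
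\begin{equation}\label{mass}
m\ge\sigma,\qquad\int\cK'T\ge m/2,\qquad r\lesssim\sigma^{3/2}.
\end{equation}

\smallskip\noindent\emph{Step 4: Varying the noise level.}
We show that $nr^p\gtrsim\sigma^{-1/2}$. We may assume that $nr^p\le1/\sigma$. Divide $\TT^p$ into $R^p$ cubes $\cQ$ of side $r$, give them independent uniform signs $\zeta_\cQ$, and write $\zeta(\bg)$ for the sign of the cube containing $\bg$. Put $a=\sigma/\sqrt m\le\sqrt\sigma$ and $b=\Lambda'\sigma$, where $\Lambda'\ge1$ is a constant fixed below. Draw an independent $t\sim\mathcal N(-2b,b^2)$. Given $t$ and $\zeta$, consider
\[
\tilde\xi=t+a\,\zeta(\gat)+\tfrac12\,e\,\II(\zeta(\gat)=-1).
\]
The cubes with the lower mean are thus the noisy ones.

This distribution is admissible when $|t|\le1/4$. For such $t$, average~\eqref{safe} over $\zeta$. Since $t\int\bar\mu\le t_+\le\EE_\zeta(t+a\int\zeta)_+$, we get $\EE_\zeta\int\zeta\bar\mu\ge-C\epsilon/a$. The event $|t|>1/4$ has probability $O(\sigma)$, and on it the formula $\bar\mu=\EE\varphi(\hat u)$ still defines a number in $[0,1]$. Averaging over $t$ gives
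\begin{equation}\label{corr}
\EE\int\zeta\bar\mu\ge-C\sqrt m .
\end{equation}

Fix $\bg$, and let $\cQ$ be its cube. With the weights now taken to be $w_i=\cK(\bg-\bg^i)/n$, we have
\[
\hat u(\bg)=tA+Y+a\zeta_\cQ A_\cQ+\II(\zeta_\cQ=-1)Z,
\]
where
\[
A=\sum_iw_i,\qquad Y=\sum_{\bg^i\notin\cQ}w_i(\xi^i-t),\qquad A_\cQ=\sum_{\bg^i\in\cQ}w_i,\qquad Z=\frac12\sum_{\bg^i\in\cQ}w_ie_i .
\]
These four variables are jointly independent of $(t,\zeta_\cQ)$. Let $\Xi(y)=\EE\varphi(t+y)$, which is $(1/b)$-Lipschitz. Given $A$, the laws of $tA$ and $t$ are at total variation distance $O(|A-1|)$, and $\EE|A-1|\lesssim\sigma$ by~\eqref{split}. Hence
\[
\EE[\zeta(\bg)\bar\mu(\bg)]=\tfrac12\EE[\Xi(Y)-\Xi(Y+Z)]+O\big(\sigma+a\,\EE A_\cQ/b\big).
\]
Moreover, $\int\EE A_\cQ\,d\bg=\int\cK T=m$ and $am/b\le\sqrt m$. So~\eqref{corr} implies
\begin{equation}\label{gap}
\int\EE[\Xi(Y+Z)-\Xi(Y)]\,d\bg\le C\sqrt m .
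\end{equation}

We now bound the left side from below. Put $\omega(z)=\min\{z^2/b^2,1\}$. We claim that, for all real $y$ and $z$,
\begin{equation}\label{second}
\Xi(y+z)+\Xi(y-z)-2\Xi(y)\ge\big(c-C\,\II(|y|>b)\big)\,\omega(z),
\end{equation}
with constants independent of $\Lambda'$. For $|y|>b$, this follows from $0\le\Xi\le1$ and $|\Xi''|\lesssim b^{-2}$.

For $|y|\le b$, compare $\Xi$ with $\Xi_0(y)=\PP(t+y>0)=\Phi(y/b-2)$, where $\Phi$ is now the standard normal distribution function. For $x\in[-3,-1]$, the derivative of $s\mapsto\Phi(x+s)+\Phi(x-s)$ is positive for $s>0$ and at least $cs$ for $0\le s\le1$. So the second difference of $\Xi_0$ is at least $c\,\omega(z)$. The function $\Xi-\Xi_0$ is a Gaussian smoothing of $\varphi-\II(\cdot>0)$. Split the smoothing integral at distance $\sqrt{\epsilon b}$ from the origin and use~\eqref{thr}. This gives
\[
\|\Xi-\Xi_0\|_\infty+b^2\|\Xi''-\Xi_0''\|_\infty\lesssim\sqrt{\epsilon/b}\le(\log(1/\epsilon))^{-1/2},
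\]
which proves~\eqref{second} for small $\epsilon$.

Next, condition on which observations fall in $\cQ$, and on their covariates and signs $e_i$. This fixes $Z$. The other covariates are independent and uniform outside $\cQ$, with density at most $2$. The part of $Y$ due to $\cK''$ has conditional mean absolute value $O(\sigma)$. Averaging over the signs, the part due to $\cK'$ has conditional second moment at most
\[
\frac2n\int(\cK')^2+4a^2\sum_{\cQ'}\Big(\int_{\cQ'}\cK'(\bg-\cdot)\Big)^2\le\Big(\frac2n+4a^2r^p\Big)\int(\cK')^2\lesssim\epsilon^2,
\]
because $a^2nr^p\le1$. The conditional probability of $|Y|>b$ is therefore $O(1/\Lambda')$. Fix $\Lambda'$ large. Since $(Y,Z)$ and $(Y,-Z)$ have the same law, \eqref{second} gives
\[
\EE[\Xi(Y+Z)-\Xi(Y)]\gtrsim\EE\omega(Z).
\]

Let $Z'$ be the part of $Z$ due to $\cK'$. By symmetry, $\EE\omega(Z)\ge\frac12\EE\omega(Z')$. The terms of $Z'$ are $O(\epsilon)$ and its variance is $O(\epsilon^2)$, so $\EE Z'^4\lesssim\epsilon^2\EE Z'^2$. Since $\omega(z)\ge z^2/b^2-z^4/b^4$, we get $\EE\omega(Z')\ge\EE Z'^2/(2b^2)$. Finally, Cauchy-Schwarz, $\int T=r^p$ and~\eqref{mass} give
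\[
\int\EE Z'^2\,d\bg=\frac1{4n}\int(\cK')^2T\ge\frac{m^2}{16nr^p}.
\]
Comparing with~\eqref{gap}, we find $m^2/(nr^p\sigma^2)\lesssim\sqrt m$. Thus $nr^p\gtrsim m^{3/2}\sigma^{-2}\ge\sigma^{-1/2}$. By~\eqref{mass}, $n\gtrsim\sigma^{-(3p+1)/2}$. Together with Step 2, this proves the proposition.
\end{proof}

It remains to combine the two finite-sample bounds.

\begin{proof}[Proof of Theorem~\ref{main}]
Problem~\eqref{test}, embedded in the first coordinate of $\RR^d$, satisfies \ref{A1} and \ref{A3}. The uniform density satisfies~\ref{A2}. So Proposition~\ref{lower} gives the lower bound.

For the upper bound, let $\cX_0$ be an $\epsilon/(3L_x)$-net of $\cX$ with $\log(3M)\lesssim\log(1/\epsilon)$. Apply Proposition~\ref{upper} with $h=c\epsilon$ and $\eta=c\epsilon/\log(1/\epsilon)$, where $c$ is small. Condition~\eqref{ncond} asks for $\tilde O(\epsilon^{-\max\{p+2,(3p+1)/2\}})$ samples. Rounding an arbitrary policy $\mu$ to the net, we obtain
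\[
\EE J(\hat\mu)\le\EE[\ell(\mu(\gat+\tilde\bz),\xit)]+2\epsilon/3,\qquad\max\{2,L_x\}\,\EE\|\tilde\bz\|\le\epsilon/3 .
\]
A constant $\mu$ gives safety. For a $1$-Lipschitz $\mu$, the expectation on the right is at most $J(\mu)+L_x\EE\|\tilde\bz\|$. For a regular distribution, let $\mu$ be optimal at every context. Then
\[
\EE_\bg[\ell(\mu(\bg+\bz),\xit)]\le\min_{\bx}\EE_{\bg+\bz}[\ell(\bx,\xit)]+\|\bz\|\le\min_{\bx}\EE_\bg[\ell(\bx,\xit)]+2\|\bz\|,
\]
so the expectation is at most $J^\star+2\EE\|\tilde\bz\|$. This gives accuracy.
\end{proof}

\section{Concluding Remarks}
On smooth problems, the choice among the usual nonnegative kernels affects only constants. Once the decisions must also be safe without smoothness, the shape of the kernel becomes decisive. Exact safety singles out the L\'evy resolvents, and a smoothed resolvent is sample-optimal up to logarithmic factors. With at most three covariates, safety leaves the exponent $p+2$ unchanged. Beyond that it multiplies the sample size by $\epsilon^{-(p-3)/2}$.

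The lower bound concerns one translation-invariant kernel that is fixed before the data are seen. It does not apply to partitions, as Corollary~\ref{hist} shows, or to procedures that select among several rules on validation data. It does cover the unpenalized Nadaraya-Watson minimizer, whereas our upper bound uses a randomized penalty of scale $\tilde O(\epsilon)$. We have not determined whether the unpenalized minimizer can attain the same bound, and we have not optimized the logarithmic factors.

\begin{thebibliography}{99}
\bibitem{BRT} M.~Belkin, A.~Rakhlin, and A.~B. Tsybakov. Does data interpolation contradict statistical optimality? In \emph{AISTATS}, 2019.
\bibitem{BF} C.~Berg and G.~Forst. \emph{Potential Theory on Locally Compact Abelian Groups}. Springer, 1975.
\bibitem{BK} D.~Bertsimas and N.~Kallus. From predictive to prescriptive analytics. \emph{Management Science}, 66(3), 2020.
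\bibitem{BS} H.~Brezis and W.~A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{Journal of the Mathematical Society of Japan}, 25, 1973.
\bibitem{DGK} L.~Devroye, L.~Gy\"orfi, and A.~Krzy\.zak. The Hilbert kernel regression estimate. \emph{Journal of Multivariate Analysis}, 65, 1998.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{HPB} L.~Hannah, W.~Powell, and D.~Blei. Nonparametric density estimation for stochastic optimization with an observable state variable. In \emph{Advances in Neural Information Processing Systems}, 2010.
\bibitem{HM} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. In \emph{COLT}, 2007.
\bibitem{HHL} L.~J. Hong, W.~Huang, and X.~Li. Contextual decision making: Predictive or generative. arXiv:2610.32584, 2026.
\bibitem{Hunt} G.~A. Hunt. Markoff processes and potentials II. \emph{Illinois Journal of Mathematics}, 1, 1957.
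\bibitem{Kato} T.~Kato. Schr\"odinger operators with singular potentials. \emph{Israel Journal of Mathematics}, 13, 1972.
\bibitem{KMM} L.~B. Klebanov, G.~M. Maniya, and I.~A. Melamed. A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. \emph{Theory of Probability and Its Applications}, 29, 1985.
\bibitem{SWHH} P.~R. Srivastava, Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho. On data-driven prescriptive analytics with side information: A regularized Nadaraya-Watson approach. arXiv:2110.04855, 2021.
\bibitem{WHH} Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho. Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764, 2024.
\end{thebibliography}

\end{document}
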